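# Learning the score under minimal data assumptions: subexponential algorithms and lower bounds for diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chewi, Li, Li, Salim and Zhang reduced sampling to score estimation for distributions on $\mathbb R^d$ with finite second moment whose scores are $L$-Lipschitz along the Ornstein–Uhlenbeck process. They left open when these scores can be learned. We answer this question under the same assumptions. For fixed $L$ and second moment of order $d$, the optimal number of samples is $\exp(d^{1-\Theta(1/L)})$. The upper bound comes from DDPM with scores fitted by polynomial least squares, runs in time polynomial in the sample size, and needs no convexity, functional inequality or parametric model. The lower bound applies to every learner and survives early stopping. We also show that, for an absolute constant $L$, it takes $\exp(d^{\Omega(1)})$ samples to improve on the trivial score estimate by more than a polylogarithmic factor.

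## 1 Introduction

A score-based generative model (SGM) estimates the scores of noisy versions of a data distribution $q$, and then uses them to turn noise into new samples. Chen et al. [CCL+23] showed that the second stage is efficient under very weak assumptions: the scores are $L$-Lipschitz at all noise levels, and $q$ has a finite second moment and finite relative entropy with respect to the Gaussian. They identified the first stage as the main question left open by their work.

Existing guarantees for the first stage do not settle that question, for one of three reasons.

1. **Parametric models.** Many of the efficient algorithms are specific to Gaussian mixtures [CKS24, GKL24].
2. **Exponential cost.** Nonparametric rates [OAS23, WWY24] require $e^{\Omega(d)}$ samples. This is unavoidable if the score is only assumed to be Lipschitz at time zero [Bal26, Theorem 8].
3. **Concentration assumptions.** Baliga [Bal26] obtains sharp subexponential bounds when every Gaussian posterior of $q$ has bounded covariance. This is much stronger than the assumptions of [CCL+23], and it excludes distant clusters along any one direction.

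It is not clear in advance on which side the assumptions of [CCL+23] fall. They allow severe multimodality, yet they constrain the data at every noise level.

### 1.1 Our contributions

We show that the answer is a subexponential rate whose exponent is governed by the Lipschitz constant.

**Theorem 1** (informal, see Theorems 2–4). *Fix $L\ge1$ and a small $\varepsilon>0$. Over distributions with $L$-Lipschitz scores and second moment at most $2d$, the optimal number of samples for learning to total variation (TV) error $\varepsilon$ is*
$$\exp\big(d^{\,1-\Theta(1/L)}\big).$$
*DDPM with polynomial score matching achieves a bound of this form in both samples and time.*

To our knowledge, this is the first subexponential end-to-end guarantee under these assumptions alone. It also separates the roles of $L$ in the two stages. The cost of sampling is polynomial in $L$, whereas for learning, $L$ determines the power of $d$ inside the exponential.

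**Early stopping.** If the target is the law of the forward process at a fixed positive time, that power lies between
$$\frac{L+1}{L+3}\qquad\text{and}\qquad\frac{L+1}{L+2},$$
up to terms that vanish as $\varepsilon\to0$. We do not determine its exact value. By comparison, under bounded posterior covariance the score at a fixed positive time costs only $\exp(\Theta(\ln^2d))$ samples [Bal26, Theorem 6].

**Crude accuracy.** The zero vector field has squared score error at most $Ld$. Theorem 5 shows that reducing this to $o(d/\ln^2d)$ requires $\exp(d^{\Omega(1)})$ samples, even at constant noise. Thus the hardness is not caused by the stringency of TV.

### 1.2 Prior work

The closest work is [Bal26], which proves that learning in TV costs $\exp(\Theta(\sqrt d\ln d))$ samples under bounded curvature and bounded posterior covariance. Our upper bounds follow its strategy of pairing the score with a regression residual along the noising process. That paper also uses higher derivatives of the pairing to obtain high accuracy at positive noise.

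The underlying monotonicity of Rayleigh quotients is due to Klartag and Putterman [KP21]. For its use in polynomial approximation, [Bal26] credits a suggestion of Chandrasekaran et al. and a result announced by Bizeul and Klartag; see also [Gau27]. The bounds in [Bal26] rely on a curvature error that is integrable over all time, which fails in our setting. We stop the flow at a finite time and use a moment comparison in the style of Wu and Yang [WY20].

Lipschitz scores at all times are known to help with sampling when the potential of $q$ can be queried [HZD+24, HLSZ25]. Here only samples are available. Cryptographic hardness of score estimation is studied in [Son24, CKMM25], while our lower bounds are unconditional. The device of hiding an oscillation under a wide Gaussian is borrowed from lattice smoothing [MR07].

## 2 Background on SGMs

**Forward process.** Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim q$. Then $X_t=e^{-t}X_0+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$ and $Z$ has the standard Gaussian law $\gamma$. We write $q_t$ for the law of $X_t$ and $s_t=\nabla\ln q_t$ for its score. Differentiating the convolution gives
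$$s_t(X_t)=-\mathbb E[Z/\sigma_t\mid X_t],\qquad \nabla s_t(X_t)=\operatorname{Cov}(Z/\sigma_t\mid X_t)-I/\sigma_t^2.\tag{2.1}$$

**Score matching.** Fix a degree $k$ and the ball $\mathsf B=\{|x|\le R\}$. Given $n$ samples of $X_0$, add independent noise to obtain pairs $(X_t,-Z/\sigma_t)$. Fit a polynomial vector field of degree at most $k$ by least squares to the pairs with $X_t\in\mathsf B$. Clip its coordinates to $[-2LR,2LR]$ and set it to zero outside $\mathsf B$. We call the result $\hat s_t$.

We use the following bound [GKKW02, Theorem 11.3]. Suppose a regression function is bounded by $M$ and the conditional variance of the label is at most $V$. Then least squares over a $P$-dimensional linear space, clipped to $[-M,M]$, has expected squared $L^2$ error at most
$$8\,(\text{squared approximation error of the space})+O\big((M^2+V)P\ln(en)/n\big).\tag{2.2}$$

**Discretization and implementation.** Let $T=Nh$. DDPM starts from $\gamma$ and solves
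$$dY_t=\big(Y_t+2\hat s_{T-jh}(Y_{jh})\big)dt+\sqrt2\,dB_t,\qquad t\in[jh,(j+1)h].$$
Its output law is denoted by $p_T$.

## 3 Results

We make two assumptions, both from [CCL+23]. Their third assumption, on relative entropy, is not needed for our upper bounds and holds for our hard instances.

**Assumption 1** (Lipschitz score). *For every $t\ge0$, $s_t$ is $L$-Lipschitz, where $L\ge1$.*

**Assumption 2** (second moment). *$\mathbb E|X_0|^2\le\mathfrak m^2$, where $\mathfrak m^2\ge d$.*

Let $\mathcal Q(d,L)$ be the class of distributions satisfying both with $\mathfrak m^2=2d$.

### 3.1 Results for polynomial score matching

For $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C$, set
$$T=\ln\frac{C\mathfrak m}{\varepsilon},\qquad N=\Big\lceil\frac{C^2L^2\mathfrak m^2T^2}{\varepsilon^2}\Big\rceil,\qquad R=C\Big(\frac{\mathfrak m}{\sqrt\varepsilon}+\sqrt{\ln\frac N\varepsilon}\Big).$$
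The sampler only needs accurate scores on $\mathsf B$, so we measure the score error by
$$\mathsf E^2=h\sum_{j=1}^N\int_{\mathsf B}|\hat s_{jh}-s_{jh}|^2\,dq_{jh}.$$
The quality of degree-$k$ approximation is governed by
$$D=\frac{k}{(1+24R^2/k)^{L+1}}.\tag{3.1}$$

**Theorem 2** (end-to-end guarantee). *Suppose that Assumptions 1 and 2 hold, and that*
$$D\ge\frac{C\sqrt{L^3dT}}{\varepsilon},\qquad n\ge\binom{d+k}{k}^2\Big(\frac{CL\mathfrak m}{\varepsilon}\Big)^C.$$
*Then $\mathbb E\,\mathsf E^2\le\varepsilon^2$ and $\mathbb E\operatorname{TV}(p_T,q)\le\varepsilon$. Training and sampling take $\operatorname{poly}(n)$ arithmetic operations. In particular, on $\mathcal Q(d,L)$ with $L$ and $\varepsilon$ fixed, it suffices to take*
$$\ln n=\widetilde O\big(d^{\,1-1/(2L+4)}\big).$$

*Proof.* See Section 5.4. ∎

To stop early at time $t_0$, we apply the same method to $q_{t_0}$, whose samples are obtained by adding noise to the data.

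**Theorem 3** (early stopping). *Fix $L\ge1$, $\varepsilon\in(0,1)$ and $t_0,\zeta>0$. For large $d$ there are $k$ and $n$ with*
$$\ln n\le d^{\,(L+1)/(L+2)+\zeta}$$
*such that, for every $q\in\mathcal Q(d,L)$, the output is within expected TV distance $\varepsilon$ of $q_{t_0}$.*

*Proof.* See Section 5.4. ∎

### 3.2 Lower bounds

The next two theorems allow arbitrary randomized learners with unlimited computation.

**Theorem 4** (lower bound in TV). *Fix $L\ge1$ and $0<\varepsilon\le1/24$, and let $\beta=(L+1)\frac{1-8\varepsilon}{1+8\varepsilon}$. There is $c=c(L,\varepsilon)>0$ such that the following holds whenever $t\ge0$ and $de^{-2t}\ge1/c$. If a learner uses $n$ samples from $q$ and has expected TV distance at most $\varepsilon$ from $q_t$ for every $q\in\mathcal Q(d,L)$, then*
$$\ln n\ge c\,(de^{-2t})^{\beta/(\beta+2)}.$$

*Proof.* See Section 6.1. ∎

The exponent tends to $(L+1)/(L+3)$ as $\varepsilon\to0$. For fixed $\varepsilon\le1/40$, Theorems 2 and 4 show that the optimal sample size $n_\star$ for learning $q$ satisfies
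$$\Omega\big(d^{\,1-3/(L+4)}\big)\le\ln n_\star\le\widetilde O\big(d^{\,1-1/(2L+4)}\big).$$
By Lemma 11 below, the lower bound also applies to any score estimator for which $\mathbb E\,\mathsf E$ is a sufficiently small multiple of $\varepsilon$.

**Theorem 5** (lower bound at crude accuracy). *There are universal constants $L_0,c>0$ such that the following holds for large $d$ and every $t\in[0,1]$. For any estimator $\hat s$ based on at most $\exp(d^c)$ samples, some $q\in\mathcal Q(d,L_0)$ satisfies*
$$\mathbb E\int|\hat s-s_t|^2\,dq_t\ge\frac{cd}{\ln^2d}.$$

*Proof.* See Sections 6.2–6.4. ∎

## 4 Technical overview

For the upper bounds, let $r$ be the residual of the best degree-$k$ fit to the score on $\mathsf B$. The signed measure $rq_t$ has vanishing moments up to degree $k$. For any data distribution, Gaussian noise of variance about $R^2/k$ therefore makes it exponentially small.

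Assumption 1 prevents this decay from starting abruptly: over time $\tau$, its rate grows by a factor of at most $e^{2(L+1)\tau}$. So $r$ must decay at rate at least $D$ from the start. The score changes slowly under the same flow, and hence is almost orthogonal to $r$. Since their inner product is the squared approximation error, that error is small.

For Theorem 4, consider the density proportional to $|x|^Le^{-x^2/2v}$. After smoothing, its scores are $L$-Lipschitz at every noise level, however large $v$ is. Its sign survives unit noise except with probability $v^{-(L+1)/2}$. We can therefore store $k$ stable bits with total second moment about $k^{1+2/(L+1)}$, and hide an arbitrary Boolean function in a bounded reweighting of those bits.

Theorem 5 needs almost $d$ coordinates to depend arbitrarily on the hidden bits. The difficulty is that Assumption 1 constrains every observation, including very unlikely ones that give conflicting evidence about the bits. We use three layers: a seed, a noisy codeword stored in the variances of large blocks, and small oscillations determined by the codeword. As the noise decreases, each layer is resolved before the next one can make its posterior multimodal.

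**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of functions at time $t$ are taken in $L^2(q_t)$, and $\|g\|_{H^a}^2=\sum_{b\le a}\|\nabla^bg\|^2$. For a function $f$ at time $t$, put
$$\mathcal Lf=\Delta f+s_t\cdot\nabla f,\qquad Q_\tau f(y)=\mathbb E[f(X_t)\mid X_{t+\tau}=y].$$
Thus $Q_\tau f$ is a function at time $t+\tau$. Both operators act coordinatewise. The symbol $\lesssim$ hides universal constants.

## 5 Proofs for the upper bounds

Throughout this section, Assumptions 1 and 2 hold and $t>0$.

### 5.1 Preliminaries on posterior averages

Differentiating the convolution and integrating by parts give
$$Q_\tau s_t=e^{-\tau}s_{t+\tau},\qquad\|s_t\|^2\le Ld.\tag{5.1}$$

We first record the regularity needed below. Call a smooth function at time $t$ *tame* if it and each of its derivatives are bounded by polynomials in $|s_t|$. By (2.1), $s_t(X_t)$ has moments of all orders, and hence so do tame functions.

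The posteriors of $X_t$ given $X_{t+\tau}=y$ form an exponential family in $y$. Their covariances are bounded uniformly in $y$, by (2.1) and Assumption 1. The log-Laplace transform therefore has bounded Hessian, so every centered posterior moment is bounded uniformly in $y$. This has two consequences.

- At positive times, all derivatives of the score of order at least one are bounded.
- If $|f|$ is bounded by a polynomial in $|s_t|$, then $Q_\tau f$ is tame, locally uniformly in $\tau>0$. Here we also use that $s_t$ is Lipschitz and has posterior mean $e^{-\tau}s_{t+\tau}(y)$.

These bounds justify Itô's formula and the integrations by parts below. In particular, a tame $u$ satisfies Bochner's identity
$$\|\mathcal Lu\|^2=\|\nabla^2u\|^2-\langle\nabla u,(\nabla s_t)\nabla u\rangle.\tag{5.2}$$

The following is the calculation of [KP21], with the curvature term retained.

**Lemma 6.** *Let $|f|,|g|$ be bounded by polynomials in $|s_t|$, and let $u=Q_\tau f$ and $v=Q_\tau g$. For $\tau>0$,*
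$$\partial_\tau\langle u,v\rangle=-2\langle\nabla u,\nabla v\rangle,\qquad\partial_\tau\|\nabla u\|^2\le-2\|\mathcal Lu\|^2+2(L+1)\|\nabla u\|^2.\tag{5.3}$$
*Consequently, for $\delta>0$,*
$$\langle f,g\rangle=\langle Q_\delta f,Q_\delta g\rangle-2\int_0^\delta\langle Q_\tau f,\mathcal LQ_\tau g\rangle\,d\tau.\tag{5.4}$$

*Proof.* Let $\mathcal D=\partial_\tau+\Delta-x\cdot\nabla$, so that $\partial_\tau\mathbb E\,G=\mathbb E\,\mathcal DG$ along the forward process. Both $q_{t+\tau}$ and $uq_{t+\tau}$ solve the Fokker–Planck equation, which gives $\mathcal Du=2\mathcal Lu$. The first identity follows from
$$\mathcal D(uv)=2u\mathcal Lv+2v\mathcal Lu+2\nabla u\cdot\nabla v.$$
Next, $\mathcal D\nabla u=2\nabla\mathcal Lu+\nabla u$, so
$$\partial_\tau\|\nabla u\|^2=-4\|\mathcal Lu\|^2+2\|\nabla u\|^2+2\|\nabla^2u\|^2.$$
Now apply (5.2) and Assumption 1.

For (5.4), integrate the first identity. The limit at $\tau=0$ is valid because $Q_\tau f(X_{t+\tau})\to f(X_t)$ in $L^2$, as one sees by approximating $f$ by bounded continuous functions. ∎

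### 5.2 Decay of functions orthogonal to polynomials

Define $\tau_\star$ by $e^{2\tau_\star}=1+24R^2/k$.

**Lemma 7** (decay at large noise). *Let $r$ be bounded, supported on $\mathsf B$, and orthogonal in $L^2(q_t)$ to all polynomials of degree at most $k$. Then $\|Q_{\tau_\star}r\|^2\le e^{-k/2}\|r\|^2$.*

*Proof.* After rescaling, the observation is $U+Z$, where $U=e^{-\tau_\star}X_t/\sigma_{\tau_\star}$. On the event $X_t\in\mathsf B$ we have $|U|^2\le\rho^2:=k/24$. Let $w$ be the probability of this event, $\bar U$ the conditional mean of $U$ on it, and $\phi$ the standard Gaussian density.

By Jensen's inequality, the density of the observation at $y$ is at least $we^{-\rho^2/2}\phi(y-\bar U)$. With primes denoting independent copies,
$$\|Q_{\tau_\star}r\|^2\le\frac{e^{\rho^2/2}}w\int\frac{(\mathbb E[r(X_t)\phi(y-U)])^2}{\phi(y-\bar U)}dy=\frac{e^{\rho^2/2}}w\,\mathbb E\big[r(X_t)r(X_t')e^{(U-\bar U)\cdot(U'-\bar U)}\big].$$
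The Taylor terms of the exponential of order at most $k$ contribute zero. The remainder is at most
$$\sum_{j>k}\frac{(4\rho^2)^j}{j!}\le e^{-k+4e\rho^2}.$$
Since $(\mathbb E|r|)^2\le w\|r\|^2$ and $4e+\frac12<12$, the claim follows. ∎

**Lemma 8** (decay from the start). *Under the hypotheses of Lemma 7, $\|Q_\tau r\|\le e^{-D\tau}\|r\|$ for $0\le\tau\le\tau_\star$.*

*Proof.* Assume $r\ne0$ and let $u=Q_\tau r$. Gaussian convolution is injective, so $u\ne0$. Put $K=L+1$ and $F=\|\nabla u\|^2/\|u\|^2$. By (5.3) and the inequality $\|\nabla u\|^2\le\|u\|\|\mathcal Lu\|$, we have $F'\le2KF$.

The function $\Phi=\ln(\|r\|^2/\|u\|^2)$ is nonnegative and satisfies $\Phi'=2F$. It is therefore concave in the variable $e^{2K\tau}-1$. Lemma 7 gives $\Phi(\tau_\star)\ge k/2$, and so
$$\Phi(\tau)\ge\frac k2\cdot\frac{e^{2K\tau}-1}{e^{2K\tau_\star}-1}\ge KD\tau\ge2D\tau.\qquad∎$$

### 5.3 Polynomial approximation of the score

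Let $p$ be the best polynomial approximation of degree at most $k$ to $s_t$ in $L^2(\mathbf 1_{\mathsf B}q_t)$, and put $r_t=(s_t-p)\mathbf 1_{\mathsf B}$. Lemmas 7 and 8 apply to each coordinate of $r_t$. Moreover,
$$\|r_t\|^2=\langle r_t,s_t\rangle.\tag{5.5}$$

**Proposition 9** (integrated error). *If $D,T\ge1$, then*
$$h\sum_{j=1}^N\|r_{jh}\|^2\lesssim L^3dT\,(D^{-2}+h^2).$$

*Proof.* Let $J(t)=\|\nabla s_t\|^2\le L^2d$. By (5.1) and (5.3),
$$J'\le-2\|\mathcal Ls_t\|^2+2(L+2)J.$$
Thus the integral of $\|\mathcal Ls_t\|^2$ over any unit interval is $O(L^3d)$.

Apply (5.4) to (5.5) with $\delta=\tau_\star$. Lemmas 7 and 8 give
$$\|r_t\|\le e^{-k/4}\sqrt{Ld}+2\int_t^\infty e^{-D(u-t)}\|\mathcal Ls_u\|\,du.$$
Since $k\ge D$, the Cauchy–Schwarz inequality yields
$$\|r_t\|^2\lesssim\frac{Ld}{D^2}+\frac1D\int_t^\infty e^{-D(u-t)}\|\mathcal Ls_u\|^2\,du.$$
Finally, sum over $t=jh$, using
$$h\sum_{jh\le\min(u,T)}e^{-D(u-jh)}\le(h+D^{-1})\,e^{-(u-T)_+}.\qquad∎$$

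**Proposition 10** (error at positive time). *Suppose $t\ge t_0>0$, $k\le R^2$ and $D\ge1$. For every integer $j\ge1$,*
$$\|r_t\|\le C_{j,L,t_0}\sqrt d\,D^{-j}.$$

*Proof.* Let $\delta$ be as in Lemma 12 below, so that $\delta\le1\le\tau_\star$. We claim that for $0\le\tau\le\delta$ and every tame vector field $g$ at time $t+\tau$,
$$|\langle Q_\tau r_t,g\rangle|\le C_j\big(D^{-j}e^{-D\tau}+e^{-D\delta}\big)\|r_t\|\,\|g\|_{H^{2j}},$$
where $C_j$ also depends on $L$ and $t_0$. For $j=0$ this follows from Lemma 8. For the inductive step, (5.4) gives
$$\langle Q_\tau r_t,g\rangle=\langle Q_\delta r_t,Q_{\delta-\tau}g\rangle-2\int_\tau^\delta\langle Q_ur_t,\mathcal LQ_{u-\tau}g\rangle\,du.$$
Bound the first term by Lemma 8 and the integrand by the inductive hypothesis. Lemma 12 bounds $\|\mathcal LQ_{u-\tau}g\|_{H^{2j}}$ by a constant times $\|g\|_{H^{2j+2}}$, and integrating $e^{-Du}$ supplies another factor $D^{-1}$. This proves the claim.

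Now take $\tau=0$ and $g=s_t$, and use (5.5) and Lemma 12. ∎

### 5.4 Proofs of Theorems 2 and 3

**Lemma 11** (scores on a ball suffice). *With the parameters of Section 3.1, any score estimates satisfy $\operatorname{TV}(p_T,q)\le\varepsilon/2+O(\mathsf E)$.*

*Proof.* Let $\tilde s_t$ equal $\hat s_t$ on $\mathsf B$ and $s_t$ elsewhere. For $h\lesssim1/L$, [CCL+23, Theorem 9] bounds the squared TV distance between the path law of the reversed forward process and that of DDPM with $\tilde s$, started from $q_T$, by
$$O\big(\mathsf E^2+(L^2dh+L^2\mathfrak m^2h^2)T\big).$$
That theorem is stated with a common bound on the score errors, but its proof uses only their sum. Starting from $\gamma$ costs a further $\operatorname{TV}(q_T,\gamma)\lesssim\mathfrak me^{-T}$, by convexity of relative entropy and Pinsker's inequality. The two path laws are thus within $O(\mathsf E+\varepsilon/C)$ in TV.

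The forward process is outside $\mathsf B$ at some grid time with probability at most
$$4\mathfrak m^2/R^2+(N+1)\,\mathbb P(|Z|>R/2)\lesssim\varepsilon/C.$$
When driven by the same noise, the chains using $\hat s$ and $\tilde s$ agree until an iterate leaves $\mathsf B$. This has probability $O(\mathsf E+\varepsilon/C)$, which proves the lemma. ∎

*Proof of Theorem 2.* Since $\mathbb E\,s_t(X_t)=0$, we have $|s_t(x)|\le L(|x|+\mathfrak m)\le2LR$ on $\mathsf B$. By (2.1), each coordinate of the label has conditional variance at most $L+\sigma_h^{-2}$.

Apply (2.2) to each coordinate and grid time, with labels and polynomials multiplied by $\mathbf 1_{\mathsf B}$ and with $P=\binom{d+k}k$. Together with Proposition 9, this gives
$$\mathbb E\,\mathsf E^2\lesssim L^3dT(D^{-2}+h^2)+dT(L^2R^2+h^{-1})\frac{P\ln(en)}n\lesssim\frac{\varepsilon^2}{C^2}.$$
Lemma 11 gives the TV bound. Training consists of $N$ linear least squares problems of size $\operatorname{poly}(n)$.

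On $\mathcal Q(d,L)$ with $L,\varepsilon$ fixed, $R^2=\Theta(d)$ and $T=\Theta(\ln d)$. For $k\le R^2$,
$$D\ge k^{L+2}/(25R^2)^{L+1}.\tag{5.6}$$
So a degree $k=\widetilde O(d^{1-1/(2L+4)})$ suffices, and $\ln P\le k\ln(d+1)$. ∎

*Proof of Theorem 3.* We may assume that $\zeta<1/(L+2)$. Take $k=\lceil d^{(L+1)/(L+2)+\zeta/2}\rceil$. For large $d$, (5.6) gives $D\ge d^{\zeta}$. Proposition 10 with $j=\lceil2/\zeta\rceil$ then gives $\|r_t\|\le1/d$ for all $t\ge t_0$.

The distribution $q_{t_0}$ belongs to $\mathcal Q(d,L)$. Repeat the previous proof for it, using this estimate in place of Proposition 9. ∎

### 5.5 Auxiliary lemma

**Lemma 12** (Sobolev bounds). *Let $\delta=\min\{t_0,\frac12\ln(1+\frac1{2L})\}$. For $t\ge t_0$, $0\le\tau\le\delta$, an integer $a\ge0$ and a tame $g$ at time $t$,*
$$\|s_t\|_{H^a}\le C\sqrt d,\qquad\|\mathcal Lg\|_{H^a}\le C\|g\|_{H^{a+2}},\qquad\|Q_\tau g\|_{H^a}\le C\|g\|_{H^a},$$
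*where $C$ depends only on $a,L,t_0$.*

*Proof.* We use a standard estimate for Appell polynomials. If a random vector $\Psi$ has Poincaré constant at most $c^2$, define
$$A_b(x)=\nabla_\theta^b\big|_{\theta=0}\,\frac{e^{\theta\cdot x}}{\mathbb E\,e^{\theta\cdot\Psi}}.$$
For $b\ge1$ and a symmetric $b$-tensor $M$, the polynomial $M\cdot A_b$ has mean zero and gradient $b\,M\cdot A_{b-1}$. Induction with the Poincaré inequality gives $\mathbb E(M\cdot A_b(\Psi))^2\le(b!\,c^b)^2|M|^2$. By duality, for any square-integrable random tensor $G$,
$$|\mathbb E[G\otimes A_b(\Psi)]|\le b!\,c^b(\mathbb E|G|^2)^{1/2}.\tag{5.7}$$

A posterior across a time gap $0<\tau\le\delta$ has a potential with Hessian at least $((e^{2\tau}-1)^{-1}-L)I\succeq I$. Its Poincaré constant is therefore at most one.

*The score.* Let $X$ have the posterior law of $X_{t-\delta}$ given $X_t=y$. For $b\ge2$ and $v\in\mathbb R^d$,
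$$\nabla^b(v\cdot s_t)(y)=(e^{-\delta}/\sigma_\delta^2)^{b+1}\,\mathbb E\big[(v\cdot(X-\mathbb EX))\,A_b(X)\big].$$
Using (5.7), and Assumption 1 when $b=1$, we obtain
$$|\nabla^b(v\cdot s_t)|\le C_b|v|\qquad(b\ge1).\tag{5.8}$$
Summing squares over an orthonormal basis and using (5.1) proves the first bound.

*The generator.* By the Leibniz rule and (5.8),
$$|\nabla^a\mathcal Lg-\mathcal L\nabla^ag|\le C\sum_{b\le a}|\nabla^bg|.$$
Applying (5.2) to the entries of $\nabla^ag$ proves the second bound.

*The posterior average.* Let $\ell=\ln q_t$, and now let $X$ have the posterior law of $X_t$ given $X_{t+\tau}=y$. Translating the variable of integration gives
$$Q_\tau g(y+e^{-\tau}\xi)=\frac{\mathbb E[g(X+\xi)\,e^{\ell(X+\xi)-\ell(X)}]}{\mathbb E\,e^{\ell(X+\xi)-\ell(X)}}.$$
Put $\Psi=(\nabla\ell,\dots,\nabla^a\ell)(X)$. By (5.8), this is a $C$-Lipschitz function of $X$, so its Poincaré constant is at most $C^2$.

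Expand the last display at $\xi=0$. Up to permutations of indices, $\nabla^aQ_\tau g(y)$ is a linear combination of blocks of the tensors $\mathbb E[\nabla^{b'}g(X)\otimes A_b(\Psi)]$ with $b,b'\le a$. The number of terms and their coefficients are bounded in terms of $a$. Hence (5.7) gives
$$|\nabla^aQ_\tau g|^2\le C\sum_{b\le a}Q_\tau|\nabla^bg|^2,$$
and integration proves the third bound. ∎

## 6 Proofs for the lower bounds

The symbols for degrees and radii are no longer needed, and we reuse some of them. Each hard distribution is the law of $W+Z$, where $Z\sim\gamma$ is independent of $W$ and $\mathbb E|W|^2\le d$. Its second moment is at most $2d$, and its relative entropy with respect to $\gamma$ is at most $d/2$. Moreover, $X_t$ has the law of $e^{-t}W+Z$, so
$$\nabla s_t=-I+\operatorname{Cov}(e^{-t}W\mid X_t)\succeq-I.\tag{6.1}$$
Only an upper bound on $\nabla s_t$ needs to be checked. We will repeatedly use the following fact, which holds because the mean minimizes squared error:
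$$dP/dP'\le\Lambda\quad\Longrightarrow\quad\operatorname{Cov}_P\preceq\Lambda\operatorname{Cov}_{P'}.\tag{6.2}$$

### 6.1 Proof of Theorem 4

**Lemma 13.** *For $\beta\ge1$, $\lambda>0$ and $\theta\in\mathbb R$, the density proportional to $|x|^{\beta-1}e^{\theta x-\lambda x^2/2}$ has variance at most $\beta/\lambda$.*

*Proof.* By scaling and reflection, assume $\lambda=1$ and $\theta\ge0$. Let $\bar x$ be the mean. Integration by parts gives $\mathbb E\,x^2=\beta+\theta\bar x$, so the variance is $\beta-\bar x(\bar x-\theta)$. For a standard normal $G$, we have $\bar x-\theta=\partial_\theta\ln\mathbb E|\theta+G|^{\beta-1}\ge0$. ∎

*Proof of Theorem 4.* The hypotheses give $\beta\ge1$. Let $\eta=8\varepsilon$, and let $k$ be the largest integer such that
$$k\beta v\le d,\qquad\text{where }v=e^{2t}(2k/\varepsilon)^{2/\beta}.$$
Then $k\le d$, and $k$ is at least a constant depending on $L,\varepsilon$ times $(de^{-2t})^{\beta/(\beta+2)}$.

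For $g:\{\pm1\}^{k-1}\to\{\pm1\}$, define a distribution on $\{\pm1\}^k$ by
$$\pi_g(z)=2^{-k}\big(1+\eta z_1g(z_2,\dots,z_k)\big).$$
Let the first $k$ coordinates of $W$ have density proportional to
$$\pi_g(\operatorname{sign}w)\prod_{i=1}^k|w_i|^{\beta-1}e^{-w_i^2/2v},$$
and let the others be zero. The signs have law $\pi_g$ and are independent of the magnitudes. Also, $\mathbb E|W|^2=k\beta v\le d$.

**The scores are Lipschitz.** At any time $u\ge0$, the posterior of the nonzero coordinates of $e^{-u}W$ is a product of densities from Lemma 13, with $\lambda\ge1$, reweighted by a function with values in $[1-\eta,1+\eta]$. By (6.2), its covariance is at most $\beta\frac{1+\eta}{1-\eta}I=(L+1)I$. So (6.1) shows that $q\in\mathcal Q(d,L)$.

**The signs survive.** For each $i\le k$, the $i$th coordinates of $X_t$ and $W$ have different signs with probability at most
$$\mathbb E\exp(-e^{-2t}W_i^2/2)=(1+e^{-2t}v)^{-\beta/2}\le\varepsilon/(2k).$$
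Taking signs therefore turns a successful learner into an estimator $\hat\pi$ with $\mathbb E\operatorname{TV}(\hat\pi,\pi_g)\le3\varepsilon/2$.

**The signs cannot be learned.** Suppose $n\le2^{k-2}$. Choose $g$ uniformly at random, and reveal to the learner the vector $W$ behind each sample. At least $2^{k-2}$ patterns $(z_2,\dots,z_k)$ do not occur in the sample. At each of them, the value of $g$ is still conditionally uniform.

Each of the two points $z$ extending such a pattern has $\mathbb E|\hat\pi(z)-\pi_g(z)|\ge\eta2^{-k}$, conditionally on the sample. Thus $\mathbb E\operatorname{TV}(\hat\pi,\pi_g)\ge\eta/4=2\varepsilon$, a contradiction. ∎

### 6.2 The construction for Theorem 5

For small universal constants $c_0,c_1>0$, set
$$k=\lfloor d^{c_1}\rfloor,\quad\ell=k^2,\quad m=\lfloor d/(4\ell)\rfloor,\quad B=40\ln m,\quad J=\lfloor c_0m\ell/B^2\rfloor.$$
Thus $J=\Theta(d/\ln^2d)$. We take $c_1$ so small that, for large $d$, $\ell$ and every factor $k^{O(1)}$ below are at most $m^{1/10}$.

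Let $\nu$ be $N(0,B)$ conditioned on $[-B,B]$, and put
$$\psi(u)=\tfrac12e^{-u^2/2B}\sin u,\qquad\mu=\int\psi^2\,d\nu.$$
Then $\mu\to1/(8\sqrt3)$ as $d\to\infty$. Fix codewords $c_\alpha\in\{\pm1\}^\ell$, indexed by $\alpha\in\{\pm1\}^k$, with $|c_\alpha\cdot c_{\alpha'}|\le\mu^2\ell/2$ for $\alpha\ne\alpha'$. Random signs have this property with high probability, by Hoeffding's inequality.

**Encoder.** Choose a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(x)+\varphi(-x)=1$, with $\varphi(x)=1$ for $x\ge k^{-2}$, and with first two derivatives of size $k^{O(1)}$. Define
$$H(z)=\sum_\alpha c_\alpha\prod_{i=1}^k\varphi(\alpha_iz_i)\in[-1,1]^\ell.$$
The first two derivatives of $H$ are of size $k^{O(1)}$. If all $|z_i|\ge k^{-2}$, then $H(z)=c_{\operatorname{sign}z}$.

**Decoder.** For $u\in[-B,B]^\ell$, let
$$\rho_\alpha(u)=\frac1{\mu\ell}\sum_{i=1}^\ell c_{\alpha,i}\,\psi(u_i).$$
Call $\alpha$ *active* if $\rho_\alpha(u)\ge1/2$. If $r$ indices are active, then the Cauchy–Schwarz inequality applied to the sum of their codewords gives $r^2\mu^2\le r+r^2\mu^2/2$. Hence at most $2/\mu^2$ indices are active.

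Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[3/4,\infty)$. The unknown parameter is a table of signs $f_{\alpha j}$, with $j\le J$. Put
$$F_j(u)=\frac{\mu^2}2\sum_\alpha f_{\alpha j}\,\chi(\rho_\alpha(u)).$$
Since only boundedly many indices are active,
$$|F_j|\le1,\qquad|\partial_iF_j|\lesssim1/\ell,\qquad\|\nabla^2F_j\|_{\rm op}\lesssim1/\ell.\tag{6.3}$$

**The distribution.** Draw $z\sim N(0,I_k)$. Given $z$, draw $u_1,\dots,u_\ell$ independently from the laws $(1+H_i(z)\psi)\nu$, and put $v_i=(u_i+B)/(2B)\in[0,1]$. Given $(z,u)$, the vector $W$ has the following independent parts:

1. the vector $\sqrt m\,z$;
2. for each $i\le\ell$, a block with law $N(0,v_iI_m)$;
3. for each $j\le J$, a coordinate with density $1+\frac12F_j(u)\sin w$ relative to $N(0,B)$.

These are probability laws because $\psi$ and $\sin$ are odd. We have $\mathbb E|W|^2\le mk+m\ell+JB\le d$. We pad $W$ with zeros to dimension $d$ and ignore the padding below.

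### 6.3 The scores are Lipschitz

Write $a=e^{2t}\ge1$, and let $p_a$ be the density of $Y=W+\sqrt a\,Z$, so that $X_t$ has the law of $Y/\sqrt a$. By (6.1), the following lemma gives $q\in\mathcal Q(d,L_0)$ for a universal $L_0$.

**Lemma 14.** *For every table $f$ and every $a\ge1$, we have $\nabla^2\ln p_a\preceq O(1/a)\,I$ everywhere.*

*Proof.* Split the observation as $y=(y_0,y_1,\dots,y_\ell,w)$, according to the three parts of $W$. Up to a constant, its log-density given $(z,u)$ is
$$\Phi=-\frac{|y_0-\sqrt mz|^2}{2a}-\sum_{i=1}^\ell\Big[\frac{|y_i|^2}{2(a+v_i)}+\frac m2\ln(a+v_i)\Big]-\frac{|w|^2}{2(B+a)}+\Theta,$$
where
$$\Theta=\sum_{j=1}^J\ln\big(1+\eta F_j(u)\sin(\kappa w_j)\big),\qquad\kappa=\frac B{B+a},\qquad\eta=\tfrac12e^{-\kappa a/2}\le\tfrac12e^{-\min(a,B)/4}.\tag{6.4}$$

We will use the coordinates $b_i=(a+v_i)^{-1/2}$, which range over a box. The Jacobian adds $-3\sum_i\ln b_i$ to the joint log-density. Dots denote derivatives along a straight line in $(y,z,b)$, and $\xi_i=\dot b_i/b_i$. Then
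$$|\dot u_i|\le8Ba|\xi_i|,\qquad|\ddot u_i|\le24Ba\,\xi_i^2.\tag{6.5}$$

**Small noise: $a\le B$.** We show that the joint log-density of $(y,z,b)$, minus $C|y|^2/a$, is concave for a universal $C$. The claim then follows from Prékopa's theorem that marginals of log-concave functions are log-concave. The terms $-|z|^2/2$ and $-|w|^2/(2(B+a))$ are already concave. For the others:

- The second derivative of $-(|y_0-\sqrt mz|^2+|y_0|^2)/(2a)$ is at most $-m|\dot z|^2/(2a)$.
- Since $b_i^2\le1/a$, the second derivative of $-(b_i^2+3/a)|y_i|^2/2+m\ln b_i$ is at most $-|\dot b_iy_i+2b_i\dot y_i|^2-m\xi_i^2$.
- The log-density of $u$ given $z$ and the Jacobian contribute at most $k^{O(1)}(|\dot z|^2+|\xi|^2)$.
- By (6.3)–(6.5),
$$\ddot\Theta\lesssim\eta|\dot w|^2+\eta a^2\frac{JB^2}\ell|\xi|^2\lesssim\frac{|\dot w|^2}a+c_0m|\xi|^2.$$

For small $c_0$, the negative terms in the first two items, together with the subtracted multiple of $|w|^2/a$, absorb the last two.

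**A reduction for $a\ge B$.** We have
$$\nabla^2\ln p_a=\mathbb E[\nabla_y^2\Phi]+\operatorname{Cov}(\nabla_y\Phi),$$
where both terms are taken under the posterior of $(z,u)$. Now $\eta\le m^{-10}$, $\kappa\le B/a$ and $J\le m^2$. It follows that
$$\nabla_y^2\Phi\preceq O(1/a)I,\qquad|\nabla_w\Theta|^2\lesssim1/a,\qquad e^\Theta\in[\tfrac12,2].$$
By (6.2), we may drop $e^\Theta$ from the posterior. What remains is proportional to
$$G(dz)\prod_{i=1}^\ell\big(1+H_i(z)\psi(u_i)\big)\,\nu_i(du_i).\tag{6.6}$$
Here $G$ is Gaussian with precision $(1+m/a)I$, and $\nu_i$ is the probability measure obtained by reweighting $\nu$ by the likelihood of $y_i$.

Put $V_i=|y_i|/(a+v_i)$. Considering the three parts of $\nabla_y\Phi$ separately, it suffices to prove that under (6.6),
$$\operatorname{Cov}(z)\preceq O(a/m)\,I,\qquad\operatorname{Cov}(V)\preceq O(1/a)\,I.\tag{6.7}$$
The marginal of $z$ is proportional to $G\prod_i(1+H_i\,\nu_i(\psi))$. Given $z$, the $u_i$ are independent, and each has density at most $3$ relative to $\nu_i$.

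**Intermediate noise: $B\le a\le m^{2/3}$.** The Hessian of $\sum_i\ln(1+H_i\nu_i(\psi))$ has norm $k^{O(1)}\le m/(2a)$. So the marginal of $z$ has Poincaré constant at most $2a/m$, which gives the first bound in (6.7).

In the coordinate $b_i$, the log-density of $\nu_i$ is, up to a constant,
$$-b_i^2|y_i|^2/2+(m-3)\ln b_i-u_i^2/(2B).$$
The sum of the last two terms is concave, by (6.5) and $24Ba\le m-3$. Thus $\nu_i$ is $|y_i|^2$-strongly log-concave in $b_i$. Since $V_i=|y_i|b_i^2$, we get $\operatorname{Var}_{\nu_i}V_i\le4/a$, and hence $\operatorname{Cov}(V\mid z)\preceq(12/a)I$. Furthermore,
$$\mathbb E[V_i\mid z]=\nu_i(V_i)+\frac{H_i(z)\operatorname{Cov}_{\nu_i}(V_i,\psi)}{1+H_i(z)\,\nu_i(\psi)}$$
is $k^{O(1)}a^{-1/2}$-Lipschitz in $z$. By the Poincaré inequality, the variances of these conditional means sum to at most $k^{O(1)}/m\le1/a$. This proves the second bound.

**Large noise: $a\ge m^{2/3}$.** We claim that, whatever the value of $y_i$,
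$$|\nu_i(\psi)|\lesssim m^{-1/3},\qquad\operatorname{Var}_{\nu_i}V_i\lesssim m^{-1/3}/a.\tag{6.8}$$
Since $\ell\le m^{1/10}$, the first estimate shows that the marginal of $z$ has bounded density relative to $G$. The second gives $\operatorname{tr}\operatorname{Cov}(V)\lesssim1/a$. So (6.8) implies (6.7).

To prove (6.8), let $A=(|y_i|^2-ma)/(2a^2)$. The derivative of the log-likelihood of $y_i$ with respect to $v_i$ is
$$\frac{a^2A-mv_i/2}{(a+v_i)^2}=A+O\big(|A|m^{-2/3}+m^{-1/3}\big).$$
Also,
$$\operatorname{Var}_{\nu_i}V_i\le\Big(\frac m{a^3}+\frac{2|A|}{a^2}\Big)\operatorname{Var}_{\nu_i}v_i.\tag{6.9}$$

Suppose first that $|A|>m^{1/3}$. The log-density of $\nu$ has slope at most $2B$ in absolute value as a function of $v_i$. So under $\nu_i$, the distance from $v_i$ to one endpoint of $[0,1]$ is stochastically dominated by an exponential variable of rate $|A|/2$. Thus $\operatorname{Var}_{\nu_i}v_i\lesssim A^{-2}$, and $|u_i|\ge B/2$ except with probability $e^{-|A|/8}$. On that set $|\psi|\le e^{-B/8}$. Both estimates follow.

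Suppose now that $|A|\le m^{1/3}$. The variance estimate follows from (6.9) and $v_i\in[0,1]$. The log-likelihood is affine in $u_i$ up to an error $O(m^{-1/3})$. Hence $\nu_i$ is within a factor $1+O(m^{-1/3})$ of $N(\theta,B)$ conditioned on $[-B,B]$, for some $\theta$. There are two cases.

- If $|\theta|\le B/2$, the conditioning removes mass at most $2e^{-B/8}$. Completing the square gives $|\int\psi\,dN(\theta,B)|\le e^{-B/4}$.
- If $|\theta|>B/2$, stochastic monotonicity in $\theta$ shows that $|u_i|\ge B/4$ except with probability $2e^{-B/32}$. On that set $|\psi|\le e^{-B/32}$.

Since $B=40\ln m$, this proves (6.8). ∎

### 6.4 Proof of Theorem 5

Since $t\le1$, the constants $\eta$ and $\kappa$ in (6.4) are bounded below. By rescaling, it suffices to consider the estimation of $\nabla\ln p_a$. Its $w_j$-coordinate is
$$-\frac{w_j}{B+a}+\mathbb E[\Gamma_j\mid Y],\qquad\text{where }\ \Gamma_j=\frac{\eta\kappa F_j(u)\cos(\kappa w_j)}{1+\eta F_j(u)\sin(\kappa w_j)}\in[-1,1].$$

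Consider a fresh test point $(z,u,Y)$, and let $\alpha=\operatorname{sign}z$. Let $\mathcal G$ be the event that $\operatorname{sign}y_0=\alpha$, that $\rho_\alpha(u)\ge3/4$, and that no other index is active.

We first check that $\mathbb P(\mathcal G)=1-o(1)$. The sign condition fails with probability $O(k/\sqrt m)$. With probability $1-O(1/k)$ we have $H(z)=c_\alpha$, and then $\mathbb E[\rho_{\alpha'}(u)\mid z]=c_\alpha\cdot c_{\alpha'}/\ell$ for every $\alpha'$. In that case, Hoeffding's inequality bounds the failure probability of the other two conditions by $2^ke^{-\Omega(k^2)}$.

On $\mathcal G$ we have $F_j(u)=\mu^2f_{\alpha j}/2$. So for each fixed table $f$, the variable $\Gamma_j$ agrees on $\mathcal G$ with a bounded function of $Y$. Hence, uniformly in $f$ and $j$,
$$\mathbb E\big(\Gamma_j-\mathbb E[\Gamma_j\mid Y]\big)^2=o(1).\tag{6.10}$$

Now choose $f$ uniformly at random, and suppose there are $n\le2^{k/2}$ training samples. Each activates at most $2/\mu^2$ indices, while $\alpha$ is uniform and independent of them. Thus, with probability $1-o(1)$, the event $\mathcal G$ holds and no training sample activates $\alpha$.

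On this event, condition on all latent variables, all observations including $Y$, and all entries of $f$ except $f_{\alpha j}$. The only likelihood factor involving this entry is $1+\eta F_j(u)\sin(\kappa w_j)$. Each of its two signs therefore has conditional probability at least $1/4$. The two resulting values of $\Gamma_j$ differ by at least $\eta\kappa\mu^2|\cos(\kappa w_j)|$.

Given the latent variables, the density of $w_j$ is at least half of a centered Gaussian density, so $\mathbb E\cos^2(\kappa w_j)\ge1/4$. It follows that every predictor of $\Gamma_j$ from the training samples and $Y$ has mean squared error $\Omega(1)$. By (6.10), the same holds for predictors of the $w_j$-coordinate of the score.

Summing over $j$ gives an error of $\Omega(J)=\Omega(d/\ln^2d)$ on average over $f$, and hence for some $f$. Since $2^{k/2}=\exp(d^{\Omega(1)})$, the theorem follows. ∎

## 7 Conclusion

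The assumptions under which [CCL+23] reduced sampling to score estimation also make subexponential learning possible. They give no more than that: the optimal cost is $\exp(d^{1-\Theta(1/L)})$, and even crude score estimates cost $\exp(d^{\Omega(1)})$. Any polynomial-time guarantee must therefore use structure in the data beyond Lipschitz scores and a second moment bound.

Three questions remain. The first is the exact exponent, which with early stopping lies between $(L+1)/(L+3)$ and $(L+1)/(L+2)$. The second is whether the logarithmic factor in Theorem 5 can be removed. The third is whether neural networks trained by gradient descent can match our upper bounds while adapting to additional structure.
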